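# Pruned classification trees are universally consistent in almost every coordinate system

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification tree is grown to full depth by the usual Gini or entropy rule and is then pruned, either with a square root complexity penalty or with a test sample. It is shown that, for every distribution of the labeled observations, the pruned tree is Bayes risk consistent in almost every orthonormal coordinate system. Thus one random rotation of the covariates makes the procedure universally consistent. No rotation is needed in the plane, or when the covariates have a density. Nothing is assumed about the class probabilities, the balance of the tree, or the diameters of its cells. The covariates may lie on manifolds, on fractals, or on mixtures of sets of different dimensions. The proof shows that splits made in response to sampling noise eventually expose structure that the splitting criterion cannot see.

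**Key words and phrases:** Classification trees, CART, pruning, Bayes risk consistency, random rotation, Reimer's inequality.

## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, and write $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A rule $\phi$ has risk $R(\phi)=\mathbb P\{\phi(X)\ne Y\}$, and the smallest possible risk is $R^*=\mathrm E\min\{\eta(X),1-\eta(X)\}$. Rules built from $n$ independent copies of $(X,Y)$ are *Bayes risk consistent* if their expected risk tends to $R^*$. They are *universally consistent* if this holds for every distribution.

The CART procedure of Breiman, Friedman, Olshen and Stone [4] grows a large tree greedily and then prunes it. Nobel [16] showed that pruning with a square root penalty is consistent whenever the initial tree contains consistent subtrees of size $o(n/\log n)$; see Gey [9] for bounds under a margin condition. The remaining question is whether such subtrees exist. They are produced in [16] under the assumption that the initial tree is balanced and has cells of diameter $o(1/\log n)$. Greedy growing guarantees neither property. It favors very uneven splits when the signal is weak [6], and it receives no signal from a pure interaction.

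Existing consistency theorems avoid this difficulty in one of three ways.

- They assume or enforce shrinking cells [4, 10, 14].
- They restrict the regression function, by additivity [12, 18] or by a sufficient impurity decrease condition [7, 15, 22].
- They change the search made at each node [3, 5, 23].

Examples with infinitely many stripes [1], [8, Ch. 20] show that a greedy rule applied to the distribution itself may never divide a region that needs to be divided.

In this paper the growing rule is left unchanged and $\eta$ is arbitrary. It is shown that the initial tree contains consistent subtrees with $o(n)$ leaves, and that pruning finds them, provided that $X$ is in *general position* with respect to the coordinate axes. Every distribution has this property in almost every coordinate system. Random rotations, which are already used with trees in practice [2], therefore give universal consistency. There is no conflict with the stripe examples: a finite sample exhausts the stripes, and the proof concerns the splits made afterwards.

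### 1.1 Outline

Greedy trees are defined in the next section, and two pruning schemes are described in Section 3. Section 4 contains the main theorem and reduces it to two statements about the initial tree. These are proved in Section 5.

## 2 Preliminaries

### 2.1 Tree-Structured Partitions

Superscripts denote coordinates. A *tree* is a finite binary tree of boxes, with root $\mathbb R^d$, in which each internal node is divided by a test $x^j\le\theta$. The number of leaves is $|T|$, and $T'\le T$ means that $T'$ is a subtree with the same root.

Given data $(X_i,Y_i)$, $i\le n$, a node $A$ is also regarded as the set of indices $i$ with $X_i\in A$. Its *size* is $N(A)$, and its mean label is $p(A)$. Leaves are labeled by majority vote, and $\hat R_n(T)$ is the resulting empirical risk.

### 2.2 Greedy Classification Trees

A *split* of $A$ is a pair $(j,L)$ with $L=\{i\in A:X_i^j\le\theta\}$ such that $L$ and $L'=A\setminus L$ are nonempty. The initial tree $T_n$ is grown by choosing at each node the split that minimizes
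$$N(L)\psi(p(L))+N(L')\psi(p(L')),$$
where $\psi$ is the Gini index or the entropy. Ties go to the smallest $j$, and then to the smallest $L$. The threshold may be placed anywhere in the gap between $L$ and $L'$. A node is terminal only if its labels all agree or its covariates all coincide.

For a split of $A$, and numbers $w_i$ with mean $\bar w$ on $A$, put
$$G_w=\frac{N(A)}{N(L)N(L')}\Big(\sum_{i\in L}(w_i-\bar w)\Big)^2 .$$
This is the decrease in the sum of squares of $w$, and $\sqrt{G_w}$ is a seminorm in $w$ that vanishes on constants. Let $G_w(A)$ be its value at the chosen split, and write $G(A)=G_Y(A)$. Let $G^*(A)$ be the maximum of $G_Y$ over all splits, or zero if there are none. If $0\le w_i\le1$, then
$$G_w\le\min\{N(L),N(L')\},\qquad \sum_{A}G_w(A)\le n/4, \tag{1}$$
the sum being over internal nodes. If $L$ is any part of $A$ cut off by a coordinate halfspace, then
$$\Big(\sum_{i\in L}(Y_i-p(A))\Big)^2\le G^*(A)\,N(L). \tag{2}$$

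Fix $v\in(0,1/2)$, and call $A$ *mixed* if $v\le p(A)\le 1-v$. The Gini decrease is proportional to $G_Y$. The entropy decrease lies between $2G_Y$ and $G_Y/(p(1-p))$, by the Pinsker and chi-square bounds on relative entropy. Under either rule,
$$G^*(A)\le G(A)/v\qquad\text{at every mixed internal node.} \tag{3}$$

## 3 Complexity Penalized Pruning

The following bound is proved in Section 5.1. It is important here that it has no factor $\log n$.

**Lemma 1** *There is a constant $a_d$ such that, for every distribution, every $n$, and every $f$ with $|f|\le1$,*
$$\mathrm E\sup_T\Big\{\sum_{A\text{ leaf of }T}\Big|\frac1n\sum_{i\in A}f(X_i,Y_i)-\mathrm E[f(X,Y);X\in A]\Big|-a_d\sqrt{|T|/n}\Big\}\le0 .$$

**Case 1: One data set.** Let $\hat T_n$ minimize $\hat R_n(T)+2a_d\sqrt{|T|/n}$ over $T\le T_n$. Up to a constant, this is the scheme of [16] with the logarithm removed. The minimizer can be computed efficiently [19].

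**Case 2: An independent test sample.** Form the CART sequence of smallest subtrees minimizing $\hat R_n(T)+\alpha|T|$, $\alpha\ge0$. It is nested, and so has at most $n$ members [4]. Let $\hat T_n$ be the member with fewest errors on a test sample of size $n'$, where $n'/\log n\to\infty$.

**Proposition 1** *Suppose there are subtrees $T_n'\le T_n$ with $\mathrm E|T_n'|=o(n)$ and $\limsup \mathrm E\hat R_n(T_n')\le R^*$. Then $\mathrm ER(\hat T_n)\to R^*$ in both cases.*

**Proof:** Lemma 1, applied to $Y$ and $1-Y$, gives
$$\mathrm ER(T)\le \mathrm E\big[\hat R_n(T)+2a_d\sqrt{|T|/n}\big]$$
for every data-dependent tree $T$. In Case 1, compare $\hat T_n$ with $T_n'$ on the right side.

In Case 2, choose $\alpha_n$ with $n\alpha_n\to\infty$ and $\alpha_n\mathrm E|T_n'|\to0$. The corresponding subtree has at most $1+1/\alpha_n$ leaves and empirical risk at most $\hat R_n(T_n')+\alpha_n|T_n'|$. It is therefore consistent. By Hoeffding's inequality, the selection adds $O(\sqrt{\log n/n'})$ to the expected risk. ∎

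## 4 Bayes Risk Consistency of Pruned Classification Trees

**Definition:** $X$ is in *general position* if the following holds for every nonempty $J\subset\{1,\dots,d\}$ and every $j\notin J$. If $\tilde X$ is a conditionally independent copy of $X$ given $X^J$, then
$$\mathbb P\{\tilde X^j=X^j,\ \tilde X\ne X\}=0 .$$

**Proposition 2** *$X$ is in general position if $d\le2$ or if $X$ has a density. For arbitrary $X$, the vector $OX$ is in general position for Haar almost every orthogonal matrix $O$.*

**Proof:** If $d\le 2$, then $J\cup\{j\}$ contains every coordinate. If $X$ has a density, so does $X^j$ given $X^J$.

For the last claim, let $O$ be Haar distributed and independent of $X$, with rows $o_k$. Let $\tilde X$ be a conditionally independent copy of $X$ given $O$ and $(OX)^J$. The conditional law of $(X,\tilde X)$ given $O$ depends only on the rows in $J$, and $X-\tilde X$ is orthogonal to those rows. Given them, $o_j$ is uniform on the unit sphere of their orthogonal complement. Hence $\langle o_j,X-\tilde X\rangle\ne0$ almost surely on $\{X\neq\tilde X\}$, and Fubini's theorem applies. ∎

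**Theorem 1** *If $X$ is in general position, then $\mathrm ER(\hat T_n)\to R^*$ for every $\eta$, for both splitting rules and both pruning schemes.*

**Corollary 1** *For every distribution of $(X,Y)$ and almost every orthogonal $O$, the pruned tree built from $(OX_i,Y_i)$ is Bayes risk consistent. If $O$ is drawn once from Haar measure, the procedure is universally consistent. For $d\le2$ it is universally consistent without rotation.*

The corollary follows from Proposition 2 and bounded convergence.

**Remark:** No rate of convergence is claimed, and selection by $V$-fold cross validation is not treated. In dimension three or more, covariates that are not in general position are covered only after rotation.

### 4.1 Existence of Consistent Subtrees

Let $T_{n,m}\le T_n$ be obtained by stopping each path at its first node that has size at most $m$ or is not mixed. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data. Let $A_m$ be the leaf of $T_{n,m}$ containing $I$.

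**Theorem 2** *For every distribution of $(X,Y)$ and every $v$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathrm E|T_{n,m}|/n=0 .$$

**Theorem 3** *If $X$ is in general position, then for every $v$ and $m$,*
$$\mathrm E\Big[\max_{i\in A_m}|\eta(X_i)-\eta(X_I)|\,;\ A_m\text{ is mixed}\Big]\to0\qquad(n\to\infty).$$

**Proof of Theorem 1:** We have $\mathrm E\hat R_n(T_{n,m})=\mathrm E\min\{p(A_m),1-p(A_m)\}$. Leaves that are not mixed contribute at most $v$. On the other leaves, compare $p(A_m)$ with $\eta(X_I)$, using Theorem 3 and Lemma 1 with $f=Y-\eta(X)$. This gives
$$\mathrm E\hat R_n(T_{n,m})\le R^*+v+a_d\sqrt{\mathrm E|T_{n,m}|/n}+o(1).$$
By Theorem 2, a diagonal choice of $v$ and $m$ yields the subtrees required in Proposition 1. ∎

The idea behind Theorem 3 is as follows. Near the bottom of the tree some sides of a cell are very short, and splits in those coordinates respond mainly to noise. Such splits cannot all have large $G$: at many scales a typical path meets a node where $G^*$ is bounded. At each such node, a split across a long side has a fixed chance of winning. Long sides therefore survive only where the conditional law given the short coordinates is atomic. There, general position makes any variation of $\eta$ visible to a single split.

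## 5 Derivations

Apply an increasing homeomorphism to each coordinate, so that $X\in(0,1)^d$ and the root is the unit cube. This changes neither the index sets of $T_n$ nor general position. Three standard facts are used. In the first two, $\omega_1,\dots,\omega_n$ are independent but need not have the same law.

**(F1)** If $|f|\le1$ and $\mathcal C$ has VC dimension at most $k\ge1$, then
$$\mathrm E\sup_{C\in\mathcal C}\Big|\sum_i\big(f1_C(\omega_i)-\mathrm Ef1_C(\omega_i)\big)\Big|\le c\sqrt{kn}$$
for a universal $c$. This is symmetrization followed by Dudley's entropy bound [21, Ch. 2].

**(F2)** (Reimer [17].) For each $W\subset\{1,\dots,n\}$ let $E_W$ be an event determined by $(\omega_i)_{i\in W}$. For any families $\mathcal W_1,\dots,\mathcal W_k$,
$$\mathbb P\{\exists\text{ disjoint }W_r\in\mathcal W_r\text{ such that all }E_{W_r}\text{ occur}\}\le\prod_{r}\mathbb P\Big(\bigcup_{W\in\mathcal W_r}E_W\Big).$$
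Reimer's theorem covers two events on a finite product space. The form above follows by induction on $k$, and by approximating each $E_W$ with an event determined by finite-valued functions of the same variables.

**(F3)** Given $\sigma,b>0$, there are $c>0$ and $r_0$ with the following property. A sum of $r\ge r_0$ independent variables, each bounded by one and with variance at least $\sigma^2$, lies in any given interval of length $b\sqrt r$ with probability at most $1-c$. This follows from the Berry–Esseen theorem.

### 5.1 Counting Trees

The partition of $r$ given points by a tree with $K$ leaves is determined by the shape of the tree, the coordinates tested, and the number of points in each leaf. Indeed, these data say how many points go left at each node. Unions of leaves therefore pick out at most $(8d)^K\binom{r+K}{K}$ subsets, and their VC dimension is at most $c_dK$. (A bound of order $K\log(Kd)$ appears in [13].) Here and below, $c_d$ denotes a constant depending only on $d$.

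**Proof of Lemma 1:** Let $S_K$ be the supremum of the sum in the lemma over trees with $K$ leaves. Grouping the leaves by sign and using (F1) gives $\mathrm ES_K\le c_d\sqrt{K/n}$. One observation changes $S_K$ by at most $2/n$, so the bounded difference inequality gives
$$\sum_{K}\mathrm E\big(S_K-\mathrm ES_K-\sqrt{K/n}\big)_+\le\sum_K \frac{e^{-K/2}}{\sqrt n}\le \frac2{\sqrt n} .$$
Take $a_d=c_d+3$. ∎

Fix a tree and a *level* $s$. A node is *large* if its size exceeds $s$. It is a *fork* if it has two large children, and a *stem* if it has exactly one. There are at most $n/s$ forks.

A *run* is a maximal descending path of stems. Each run begins at the root or at a child of a fork. A *block* is a segment of a run. Its *top* $B$ is its first node, its *bottom* $B'$ is the large child of its last node, and its *shell* is $B\setminus B'$. The shell is the union of the small children of the block's nodes. Disjoint blocks have disjoint shells.

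**Lemma 2** *(a) Any $k$ nodes of a tree are nodes of a tree with at most $(2d+1)k$ leaves.*

*(b) Fix $n$ points, and let $K=(4d+2)k\le n$. There is a list of at most $c_d^k$ sequences of index sets $(O_1,\dots,O_k)$, each with $\sum|O_r|\le4n$, with the following property. For any $k$ disjoint blocks of one level in any tree, the shells, suitably ordered, are contained in the respective sets of some listed sequence.*

**Proof:** (a) Proceed recursively from the root. If the remaining nodes in the current cell have one maximal member, reach it with at most $2d$ cuts and strike it from the family. Otherwise, the cut made at their last common ancestor separates them into two nonempty groups. The second alternative occurs at most $k-1$ times.

(b) Apply (a) to the tops and bottoms, add cuts until there are $K$ leaves, and mark the tops and bottoms. Call the result the *skeleton*. The bottom of a block is the highest marked node strictly below its top, so the marks identify the shells. There are at most $c_d^k$ choices of shape, coordinates and marks.

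Put $w=\lceil n/K\rceil$. We give each skeleton node a budget $a$, and a superset having at most $aw$ points. The root gets all the points and budget $K$. At an internal node, order the superset along the tested coordinate, and divide it by a fixed convention into $a$ consecutive groups of at most $w$ points. Suppose the cut falls in group $r$. The left child then gets groups $1,\dots,r$ and budget $r$, and the right child gets groups $r,\dots,a$ and budget $a-r+1$.

The leaf budgets sum to $2K-1$, so there are at most $4^K$ choices for them. They determine all budgets, and hence all supersets. Let $O_r$ be the union of the supersets of the leaves in shell $r$. Then $\sum|O_r|\le2Kw\le4n$. ∎

### 5.2 Proof of Theorem 2

Fix $\epsilon\in(0,1)$ and an integer $b\ge1$. Call an internal node of $T_{n,m}$ *thin* if one of its children has size at most $b$. Let $H$ be the number of thin nodes. Then
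$$|T_{n,m}|\le1+H+n/b .$$
By (1) and (3), $G^*\le b/v$ at a thin node.

**Claim.** *There are $C$ and $s_0\ge b$, not depending on $m$, for which the following holds. Let $s_0\le s\le m/2$, $\ell=\lceil Cs\log s\rceil$ and $k=\lceil\epsilon n/\ell\rceil$. With probability tending to one, $T_{n,m}$ does not have $k$ disjoint blocks of level $s$ that each contain $\ell$ thin nodes.*

To prove the claim, draw $2n$ independent observations, called *candidates*. Declare each one *present* independently with probability $1/2$, and grow the tree from the present points. Exactly $n$ points are present with probability at least $1/(2n+1)$. It therefore suffices to bound the probability of failure by $e^{-k}$, conditionally on the candidates.

A *pattern* specifies the candidates in the top and bottom of each of $k$ blocks, and the numbers of present zeros and ones in each top. It is determined by the shape, coordinates and marks of a skeleton, together with three counts per leaf. There are thus at most $(c_d\ell/\epsilon)^{c_dk}$ patterns.

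Fix a pattern and one of its pairs $B\supset B'$. For each of the $2d$ faces $f$, let $\mathcal Z_f$ consist of the candidates of $B$ that lie strictly beyond every candidate of $B'$ in direction $f$. Order $\mathcal Z_f$ from the outside inward, breaking ties by index. A *peel* is a nonempty set consisting of all the remaining present points of some $\mathcal Z_f$ up to a threshold. We simulate the block by repeating two steps.

1. On each face, reveal candidates in order until $s+1$ remaining present points have been seen or $\mathcal Z_f$ is exhausted.
2. Among peels of size at most $s$, remove the one that the growing rule prefers. The label totals needed for the comparison are those of the pattern, less the points already removed.

The simulation halts if step 2 is impossible, or if the totals are not those of a mixed node. It uses only presence bits in the shell. At all times, at most $\sigma=2d(s+1)$ of the remaining present points have been revealed.

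If the pattern is the true one, every peel defines a split of the current node, and each split of the block removes a peel of size at most $s$. The simulation then reproduces the block.

Fix a face $f$. Number the selected peels on that face that have size at most $b$. Just before removing those numbered $1,\ 1+2\sigma,\ 1+4\sigma,\dots$, consider the following test, which does not affect the simulation. Take the first threshold up to which $\mathcal Z_f$ has at least $\sigma$ unrevealed candidates, say $r$ of them. Let $L$ be the set of remaining present points up to that threshold, so that $|L|\le2r$. The test is passed if the threshold exists and
$$\Big|\sum_{i\in L}(Y_i-p)\Big|\le\sqrt{2rb/v},$$
where $p$ is the current mean label.

The $r$ unrevealed bits are independent of the past, and their coefficients have absolute value at least $v$. By (F3), for large $s$ the conditional probability of passing is at most $1-c$, where $c=c(b,v)>0$.

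The points of $L$ take at most $2\sigma$ distinct values in direction $f$. All are gone after $2\sigma$ peels on that face, and step 1 then reveals every candidate up to the threshold. So the outcome of each test is known before the next test.

In a true block, some face carries at least $\ell/(2d)$ thin nodes. If the threshold in a test does not exist, then fewer than $2\sigma$ present points remain in $\mathcal Z_f$, and fewer than $2\sigma$ peels on that face can follow. By (2), the first $\lfloor\ell/(4d\sigma)\rfloor$ tests on that face are therefore passed. Different shells use different bits, so the probability of failure is at most
$$\Big[(c_d\ell/\epsilon)^{c_d}\cdot2d\,(1-c)^{\lfloor\ell/(4d\sigma)\rfloor}\Big]^k .$$
This is at most $e^{-k}$ when $C$, and then $s_0$, are large enough. The claim follows.

Let $F_s$ be the number of forks of $T_{n,m}$ at level $s$. Every thin node is a stem, and there are at most $2F_s+1$ runs. Cut each run into blocks with $\ell$ thin nodes and a remainder. The claim gives, with probability tending to one,
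$$H\le\epsilon n+2\ell+2\ell F_s. \tag{4}$$

Now let $s$ range over the powers of two in $[s_0,m/2]$. A node whose smaller child has size $x$ contributes at most $2\min(x,m)$ to $\sum_s sF_s$. Those children with $x\le m$ are disjoint, and at most $n/m$ nodes have $x>m$. Hence $\sum_s sF_s\le4n$. Multiplying (4) by $s/\ell$ and summing gives
$$\frac Hn\le\epsilon+o(1)+8\Big(\sum_s \frac{s}{\lceil Cs\log s\rceil}\Big)^{-1}.$$
The last sum diverges as $m\to\infty$. Since $|T_{n,m}|\le n$, and $\epsilon$ and $b$ are arbitrary, the theorem follows. ∎

### 5.3 Splits with Small Fluctuations

Fix a nonempty set $J$ of coordinates, and write $X=(U,Z)$ with $U=X^J$. Let $g(X)=g_J(X)$ be the indicator that $Z$ is an atom of its conditional law given $U$. If $J$ contains every coordinate, then $g\equiv1$. Indices with $g(X_i)=1$ are called *atomic*. For an index set $W$, put
$$\|W\|=\max_f\ \sup_C\Big|\sum_{i\in W}\Big(f(X_i,Y_i)1_C(Z_i)-\mathrm E[f(X_i,Y_i)1_C(Z_i)\mid U_i]\Big)\Big| .$$
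Here $C$ ranges over boxes, and $f$ over the three functions $(1-g)Y$, $(1-g)(1-Y)$ and $g\,(Y-\eta)$.

In this subsection we condition on $U_1,\dots,U_n$. Trees and boxes lie in the space of $U$, and sizes count the points $U_i$.

Call $W$ *loud* if $\|W\|>\tau\sqrt{|W|}$. A *loud chain* in an index set $V$ is a descending path in some tree, such that each box cut off along the path meets $V$ in a set that is empty or loud. Its *mass* is the total cardinality of these sets.

The next lemma is an analogue, for arbitrary point configurations, of Kahane's theorem that Brownian motion has slow points [11]. Its proof is a renormalization of the kind used in percolation.

**Lemma 3** *Given $\Gamma\ge3$ and $q>0$, the following holds for all large $\tau$. For every $s>0$ and every $V$ with $|V|\le\Gamma s$, the probability that $V$ has a loud chain of mass at least $s$ is at most $q$.*

**Proof:** Let $q(s)$ be the supremum of these probabilities. Since $\|W\|\le2|W|$, we have $q(s)=0$ for $s<16d$ once $\tau\ge8\sqrt{d\Gamma}$.

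Let $s\ge16d$. By (F1), the probability that some box meets $V$ in a loud set with at least $s/4$ points is at most $a/\tau$, where $a=a(d,\Gamma)$. If this does not happen, a loud chain of mass at least $s$ contains two loud chains with disjoint index sets, each of mass in $[s/4,s/2)$.

Each of these index sets is the intersection of $V$ with a difference of two boxes. Order $V$ along each coordinate, and divide it into at most $32d\Gamma+1$ consecutive groups of at most $s/(16d)$ points. Classify differences of boxes by the groups in which their faces fall. There are at most $\Lambda=\Lambda(d,\Gamma)$ classes, and two sets in one class agree outside $4d$ groups. The sets with fewer than $s/2$ points in one class therefore have a union with at most $3s/4\le\Gamma s/4$ points.

By (F2),
$$q(s)\le a/\tau+\big(\Lambda\, q(s/4)\big)^2 .$$
If $\tau\ge4\Lambda^2a$, induction gives $q(s)\le2a/\tau$ for all $s$. ∎

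**Lemma 4** *For each $\delta\in(0,1)$ there is $\tau$ such that the following holds for every $s\ge8d+4$ and any data-dependent trees $S_n$. Consider the indices whose path in $S_n$ reaches a node of size at most $s$. Apart from a set of expected cardinality at most $\delta n+o(n)$, each can be assigned an internal node $V$ on its path, with smaller child $W$, such that*
$$|V|>s,\qquad\|V\|\le\tau|V|/\sqrt s,\qquad|W|\le\tau s,\qquad\|W\|\le\tau\sqrt{|W|}. \tag{5}$$
*No node is assigned to more than $6s$ indices.*

**Proof:** Let $\delta'=\delta/20$, and define loudness with a large constant $\tau_0$. Starting from its top, cut each run into blocks whose shells have size in $[s,2s)$, and a remainder that removes fewer than $s$ points. Attach each index under consideration to the last fork or block that its path traverses entirely. A block receives at most $3s$ indices, a fork receives at most $6s$, and at most $3s$ indices are unattached.

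Suppose that $k=\lceil\delta'n/s\rceil$ blocks are loud chains. At least half of the corresponding sets $O_r$ in Lemma 2(b) have at most $8s/\delta'$ points. By (F2), and Lemma 3 with $\Gamma=8/\delta'$, this event has probability at most $(2c_d)^kq^{k/2}$. If $\tau_0$ is large, that bound tends to zero. Discarding the indices attached to loud blocks thus costs at most $3\delta'n+o(n)$ in expectation.

Call a large node $V$ *rough* if $\|V\|>\tau_0|V|/\sqrt s$. The maximal rough nodes are disjoint, and there are at most $n/s$ of them. Their products with arbitrary boxes $C$ are nodes of a tree in $\mathbb R^d$. By Lemma 2(a) and (F1), the expected sum of their norms is at most $c_dn/\sqrt s$. Their total size $\rho$ therefore satisfies $\mathrm E\rho\le c_dn/\tau_0$.

Discard the indices in rough nodes, and those attached to a fork with a rough child. There are at most $2\rho/s$ such forks, so at most $13\rho$ indices are lost. Discard also the indices attached to a fork whose smaller child has size above $s/\delta'$. There are at most $6\delta'n$ of these. For large $\tau_0$, the total expected loss is at most $\delta n+o(n)$.

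Assign each remaining index its fork, or a node of its block whose small child is not loud. Then (5) holds with $\tau=\tau_0/\delta'$. ∎

### 5.4 Proof of Theorem 3

Enumerate the atoms of $Z$ given $U=u$ by measurable functions $z_1(u),z_2(u),\dots$, defined arbitrarily where the list has ended. Let
$$\nu_u(\cdot)=\mathbb P\{(Z,Y)\in\cdot\,,\ g(X)=0\mid U=u\}.$$
General position is used only through the following two consequences, valid for every $j\notin J$.

**(P1)** For almost every $u$, the $j$th marginal of $\nu_u$ has no atoms. Otherwise two conditionally independent copies would, with positive probability, be distinct and tied in coordinate $j$.

**(P2)** $g(X)$ and $g(X)\eta(X)$ are almost surely functions of $(U,X^j)$. Indeed, the conditional law gives no mass to other points that share the $j$th coordinate of an atom.

**Passage to a limit.** Call $A_m$ *live* if it is mixed and $N(A_m)\le m$. If $A_m$ is mixed but not live, then all its covariates coincide and it contributes nothing in Theorem 3.

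Let $\pi^J_m$ be the mean of $g_J$ on $A_m$, and put $\pi^J_0=g_J(X_I)$. Consider the countable family formed by these variables, the side lengths of the $A_m$, and the indicators that the $A_m$ are live. It suffices to prove the theorem along a subsequence on which this family converges in law. By Skorokhod's representation, we may assume that it converges almost surely, with a copy of the data and of $I$ for each $n$.

Let $\mathcal L_m$ be the event that $A_m$ is live in the limit. These events increase with $m$, as do the limiting side lengths. Let $J_\infty$ be the set of coordinates whose limiting side is zero for every $m$. At most $h^{-d}$ disjoint boxes have all sides longer than $h$, and a live node holds at most $m$ indices. Hence $J_\infty\ne\emptyset$ almost surely on $\mathcal L_m$.

Given the data and $A_m$, the index $I$ is uniform on $A_m$. Thus $(\pi^J_m)_{m\ge0}$ is a reverse martingale for the $\sigma$-fields generated by the variables with subscript at least $m$. This property passes to the limiting variables $\bar\pi^J_m$. They converge as $m\to\infty$, and where their limit is zero they all vanish. Consequently
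$$\mathbb P\{0<\bar\pi^J_m<\beta\text{ for some }m\}\to0\qquad(\beta\downarrow0). \tag{6}$$

**Lemma 5** *For each $M$ and $J$, on the event $\mathcal L_M\cap\{J_\infty=J\}$, the oscillation of $\eta(X_i)$ over the atomic indices of $A_M$ tends to zero in probability.*

**Proof:** Fix $\epsilon>0$, and fix $j\notin J$ if there is such a coordinate. By (P2), there are Lipschitz functions $\phi_0,\phi_1$ of $(U,X^j)$, with a common constant $\lambda$, such that $\mathrm E|\phi_r-g\eta^r|\le\epsilon$ for $r=0,1$.

Let $\rho\le1/M$. Call a node $A$ *flat* if $N(A)>1/\rho$, its sides in $J$ are at most $\rho$, and $G^*(A)\le\rho N(A)$. At a flat node write $p=p(A)$. Freeze the value of $U$, and integrate by parts in $x^j$ using (2). This gives
$$\Big|\sum_{i\in A}\phi_r(X_i)(Y_i-p)\Big|\le\lambda(d\rho+\sqrt\rho)N(A).$$
Now sum the identity
$$g(\eta-p)^2=g(\eta-p)(Y-p)-g(\eta-p)(Y-\eta)$$
over the indices in the maximal flat nodes. The first term is controlled by the preceding bound. There are at most $\rho n$ maximal flat nodes, so Lemmas 1 and 2(a) control the second. For small $\rho$, the expected total is at most $3\epsilon n$. The probability that a live $A_M$ has a flat ancestor, and has oscillation above $2\epsilon^{1/4}$, is therefore at most $3M\sqrt\epsilon$.

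It remains to find a flat ancestor. Given $r$, use Theorem 2 to choose $1/\rho\le M_0<\dots<M_r$ with
$$\limsup_n\, 2M_k\,\mathrm E|T_{n,M_{k+1}}|/n\le r^{-2}\qquad(k<r).$$
Work on the event in the lemma. Except with probability $1/r+o(1)$, the parent of $A_{M_k}$ has size in $(M_k,M_{k+1}]$ for each $k<r$. These $r$ nodes are mixed, and their sides in $J$ tend to zero.

If none of them is flat, then (3) gives $\sum_{A\ni I}G(A)/N(A)\ge r\rho v$. By (1), this sum has expectation at most $1/4$. Let $r\to\infty$, and then $\epsilon\to0$. ∎

**Lemma 6** *For each $m$ and $J$, $\ \mathbb P\big(\mathcal L_m\cap\{J_\infty=J,\ \bar\pi^J_0=0\}\big)=0$.*

These two lemmas imply Theorem 3. By Lemma 6 and the reverse martingale property, $\bar\pi_m^J=1$ on $\mathcal L_m\cap\{J_\infty=J\}$. Since $N(A_m)\le m$, all indices of $A_m$ are then atomic for large $n$, and Lemma 5 applies.

**Proof of Lemma 6:** Suppose that the probability is positive. Then $J$ is a proper subset; fix $j\notin J$. By monotonicity there are $h>0$ and a subevent $E$ of positive probability on which, for all large $m$, the limiting sides of $A_m$ outside $J$ exceed $h$.

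*Step 1: A fixed box that is not cut.* Consider the leaves of $T_{n,m}$ whose sides outside $J$ all exceed $h$. The *margin* of such a leaf consists of its points within $h'$ of a face perpendicular to a coordinate outside $J$.

Each fiber $\{U=u\}$ meets at most $h^{-d}$ of these leaves. By (P1) and bounded convergence, the non-atomic part of the law of $X$ gives the margins a total mass that tends to zero with $h'$, uniformly over trees. Apply Lemma 1, with $f=1-g$, to the tree refined by the margins, and use Theorem 2. We can then fix $h'$ and $m$ so that, for large $n$, $I$ is non-atomic and in a margin with probability at most $\mathbb P(E)/3$.

Cover the space of $Z$ by a grid of mesh less than $h'$. Say that a node *spans* a grid cube $Q$ if its projection on the space of $Z$ contains $Q$. Off the margins, $A_m$ spans the cube containing $Z_I$.

For almost every non-atomic observation, $\nu_U(Q\times\{Y\})>0$ for the cube $Q$ containing $Z$. By (P1), a rational threshold $\theta$ in coordinate $j$ divides this mass into two positive parts. Finitely many thresholds, and one lower bound on the two parts, serve except with probability $\mathbb P(E)/3$.

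Pass to a further subsequence. We obtain fixed $Q$, $y$ and $\theta$, constants $\gamma,\kappa>0$, and events $E_n\subset E$ with $\mathbb P(E_n)\ge\kappa$, on which
$$A_m\text{ is live and spans }Q,\qquad\nu_{U_I}(Q^\pm\times\{y\})\ge\gamma. \tag{7}$$
Here $Q^\pm$ are the parts of $Q$ on either side of $\theta$. Call an index $i$ *free* if $Z_i\in Q$, $Y_i=y$, and $\nu_{U_i}(Q^\pm\times\{y\})\ge\gamma/2$ for both signs.

*Step 2: A regular node at every scale.* Put $\delta=\kappa/20$, and take $\tau$ from Lemma 4. Choose $\beta$ so that the probability in (6) is at most $\delta$.

Along the path of $I$, the proportion of indices that lie on atoms numbered above $a_0$ is a nonnegative martingale. By Doob's inequality, we can choose $a_0$ so that it stays below $\beta/2$, except with probability $\delta$. None of these constants depends on the level $s$ chosen next.

The *cylinder* of a node is the set of all indices $i$ for which $U_i$ lies in the projection of the node on the space of $U$. If a node spans $Q$ and is split in a coordinate of $J$, then both children span $Q$. After any other split, at most one child does. The projections of the spanning nodes therefore form a tree $S_n$. Its internal nodes correspond to the spanning nodes that are split in $J$, and its index sets are their cylinders. Note also that, for any $M$,
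$$\text{the live leaves of }T_{n,M}\text{ that span }Q\text{ have disjoint cylinders.} \tag{8}$$

Let $s\ge m/\delta$ be large. By (8), on $E_n$ the cylinder of $A_m$ has at most $s$ indices, except with probability $\delta$. Except with a further probability $\delta+o(1)$, Lemma 4 then gives a proper ancestor $A$ of $A_m$ that is split in $J$, and whose cylinder $V$ and smaller child cylinder $W$ satisfy (5).

We make three more choices, each costing probability at most $\delta$ for large $n$.

- Choose $M$ so that $N(A)\le M$. The probability of failure is at most $6s\,\mathrm E|T_{n,M}|/n$, so Theorem 2 applies.
- Put $M'=M/\delta$, and require the cylinder of $A_M$ to have at most $M'$ indices. This uses (8).
- By (P1), the distribution functions of the measures $\nu_u(\cdot\times\{y'\})$ belong to the separable space of continuous functions. Lusin's theorem gives a compact set $F$, with $\mathbb P\{U\notin F\}\le\delta/M$, on which they and $z_1,\dots,z_{a_0}$ depend continuously on $u$. Require $U_i\in F$ throughout the cylinder of $A_M$. This again uses (8).

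On $E$, the sides of $A_M$ in $J$ tend to zero. Write $\nu=\nu_{U_I}$. For large $n$, with probability at least $\kappa/2$, we have (5), (7), the bounds $N(A)\le M$ and $|V|\le M'$, and the following.

(i) $|\nu_{U_i}(C\times\{y'\})-\nu(C\times\{y'\})|\le1/M'$ for all $i\in V$, all boxes $C$, and both labels $y'$.

(ii) The oscillation of $\eta$ over the atomic indices of $A$ is at most $1/M$.

(iii) Either $A$ has no atomic index, or some slab $\Sigma$ perpendicular to coordinate $j$ has $\nu(\Sigma)\le1/M'$ and contains at least $\beta N(A)/(2a_0)$ atomic indices of $A$.

Property (i) is uniform continuity on $F$, and (ii) is Lemma 5. For (iii), note that $A=A_{m'}$ for some $m'\le M$. On live nodes $\pi^J_{m'}$ has finitely many possible values, so it eventually equals its limit. It is therefore zero or at least $\beta$. In the second case, one function $z_a$ with $a\le a_0$ carries at least $\beta N(A)/(2a_0)$ indices. These lie in a slab whose width tends to zero. The $\nu$-mass of that slab also tends to zero, by equicontinuity on $F$.

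*Step 3: The gain at this node.* The notation $\lesssim$ hides constants that do not depend on $s$, $M$ or $n$. Write $N=N(A)$ and $p=p(A)$. The children of $A$ are $L=A\cap W$ and $L'=A\setminus W$.

By (i) and (7), any $W'\subset V$ contains at least $2\gamma|W'|-1-\|W'\|$ non-atomic free indices. All of them belong to $A$. For large $s$, (5) shows that $L'$ contains at least $\gamma|V|/2$ such indices. Since $N(L)\ge1$, it also shows that $|W|\lesssim N(L)$. In particular $N\ge\gamma s/2$, and at least a fraction $\gamma/2$ of $A$ is free and non-atomic.

Let $C$ be the projection of $A$ on the space of $Z$, and set
$$q_0=\nu(C\times\{1\})/\nu(C\times\{0,1\}).$$
Let $q_1$ be the value of $\eta$ at an atomic index of $A$, or $q_1=q_0$ if there is none. Define $e_i$ on $A$ by
$$Y_i=q_0+(q_1-q_0)g(X_i)+e_i .$$
By (i) and (ii), $|\sum_{A\cap W'}e_i|\le2\|W'\|+2$ for every $W'\subset V$. Taking $W'=V$ and $W'=W$ gives
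$$|\bar e|\lesssim s^{-1/2},\qquad\Big|\sum_{L}e_i\Big|\lesssim\sqrt{N(L)} .$$
As $N(L)\le\tau s$ and $N\lesssim N(L')$, we conclude that $G_e(A)\lesssim1$.

Suppose that $A$ has atomic indices, and let $\Sigma$ be the slab in (iii). By (2),
$$\Big|\sum_{A\cap\Sigma}(Y_i-p)\Big|\le2\sqrt{G^*(A)N}.$$
The set $A\cap\Sigma$ has at most $2\|V\|+3$ non-atomic indices. Over its atomic indices, $|\sum(Y_i-q_1)|\le\|V\|+1$. It follows that
$$|q_1-p|\lesssim\sqrt{G^*(A)/N}+s^{-1/2}.$$
The same bound holds for $|q_1-q_0|$, because $q_1-p=(q_1-q_0)(1-\bar g)-\bar e$ and $1-\bar g\ge\gamma/2$. If there are no atomic indices, that bound is trivial.

Using (3) and $G_g(A)\le\tau s$, we obtain
$$\sqrt{G(A)}\le|q_1-q_0|\sqrt{G_g(A)}+\sqrt{G_e(A)}\lesssim\sqrt{G(A)\,G_g(A)/N}+1 .$$
Hence there are $\epsilon,t>0$, not depending on $s$, such that
$$G_g(A)>\epsilon N(A)\qquad\text{or}\qquad G^*(A)\le t. \tag{9}$$

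Apply Steps 2 and 3 at large levels $s_1<\dots<s_r$, with corresponding bounds $M_1,\dots,M_r$. Choose the levels successively so that $\gamma^2s_{k+1}/8>M_k$. The *windows* $[\gamma s_k/2,M_k]$ are then disjoint.

Call a node *quiet* if it is mixed, at least a fraction $\gamma/2$ of its indices are free, and $G^*\le t$. Let $K$ be the number of windows that contain the size of a quiet spanning node on the path of $I$. By (1), the expected number of nodes on that path satisfying the first alternative of (9) is at most $1/(4\epsilon)$. Thus, for large $n$,
$$\mathrm EK\ge r\kappa/2-1/(4\epsilon). \tag{10}$$

*Step 4: Quiet spanning nodes are few.* We compare $T_n$ with a tree grown from less informative data. A related comparison, in which one covariate is deleted, is used in [20] to prove lower bounds.

In each coordinate outside $J$, replace every value that lies in the corresponding side of $Q$ by the midpoint of that side. Call the result, together with the labels, the *masked data*, and grow a tree from it by the same rule.

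Every split of the masked data is a split of the original data. The splits above a spanning node remain available after masking, so they are still chosen. Thus a spanning node of $T_n$ is a node of the masked tree, and if it is quiet in $T_n$ it is quiet there.

In each window, select the first quiet node on the path of $I$ in the masked tree, if there is one. These nodes, and the set of free indices, are determined by the masked data and $I$.

Suppose $K>k$. Then the $k$ largest selected nodes exist and are proper ancestors of a spanning node. At each such node $B$, the split made by $T_n$ is available to the masked data, so $G(B)\le t$. By (2) and (3),
$$\Big|\sum_{i\in B}(Y_i-p(B))\,1\{X_i^j\le\theta\}\Big|\le\sqrt{tN(B)/v}. \tag{11}$$

Given the masked data and $I$, the indicators in (11) are independent. For a free index, the success probability lies in $[\gamma/2,1-\gamma/2]$, so the summand has variance at least $v^2\gamma/4$.

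Expose the indicators from the smallest of the $k$ nodes upward. By the spacing of the windows, each $B$ has at least $\gamma N(B)/4$ free indices outside the smaller nodes. If $s_1$ is large, (F3) bounds the conditional probability of (11) by $1-c$, where $c=c(t,v,\gamma)>0$.

Therefore $\mathbb P\{K>k\}\le(1-c)^k$, and $\mathrm EK\le1/c$. Since $r$ is arbitrary, this contradicts (10). ∎
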